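# The Limits of Information Design in a Non-atomic Service Scheduling Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the service scheduling game of Heydaribeni and Savla, a unit mass of agents choose when to join a queue whose server opens at a random time and works at rate $\mu$. A planner who knows the opening time sends each agent one private recommendation in advance. Let $c\in(0,1)$ be the weight of waiting in the agents' cost. We prove that, for every prior, obedient recommendations save at most $[1-((3c-2)^+)^3]/(18\mu)$ over full information. No smaller constant holds for all priors: if the prior density has total variation $V$, an explicit strategy comes within $2V/(c\mu^2)$ of this saving. We also find the sharp prior-independent bound for every limit on the length of the arrival window. Finally, we stretch a prior that satisfies a smoothness condition and has finite Fisher information. With no window limit, the remaining gap is then asymptotically an explicit multiple of the Fisher information.

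## I. Introduction

People who queue for a service pay for their place in line with wasted time. A planner who cannot charge for priority may still know something that they do not, such as when the service will open. Information design [2], [3] studies what she can achieve by choosing who learns what.

Fluid models of arrival timing go back to Vickrey [4] and are surveyed in [5]. With a known opening time and linear costs of waiting and lateness, the model is the concert queueing game of Jain, Juneja and Shimkin [6]. Its equilibrium costs twice the social optimum. Correlation and information have been studied in several neighboring models. These include a discrete bottleneck game [7], parallel fluid queues with public signals [8], and waiting-line auctions with public announcements [9].

The closest work is that of Heydaribeni and Savla [1], who introduced the game with a random opening time and an informed planner. They study arrivals confined to a window of length $1/(\mu c)$. Under further assumptions, their Theorems 3 and 4 state that only the full information outcome is then obedient. For longer windows they solve discretized examples numerically. This leaves open how much of the factor of two information can recover, and how long a window is needed.

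In this paper, we answer both questions in the best case over priors. Our contributions are the following.

1. We prove a closed-form lower bound on the social cost for every window length. It holds for all priors and all obedient strategies, including those that randomize, exceed the service rate or let the server idle. In particular, the saving over full information never exceeds $1/(18\mu)$.
2. For every prior density of bounded variation, we construct an exactly obedient strategy that meets the bound up to an error proportional to the variation. The strategy satisfies all the assumptions of [1].
3. We find the next term for stretched priors when the window is unrestricted. The gap to the bound is asymptotically at least an explicit multiple of the Fisher information. Equality holds for a class of smooth priors that includes the gamma distributions.

We do not compute the exact optimum for a fixed prior.

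Our method is to keep a small family of deviations, solve the relaxed problem, and then build a matching information structure. Bergemann, Brooks and Morris [10] used this plan for first-price auctions. The idea that private uncertainty about timing weakens preemption appears in Abreu and Brunnermeier [11].

Section II describes the model and Section III treats obedience. Sections IV, V and VI give the three results. Section VII gives numerical examples and Section VIII concludes. All proofs are in the Appendix.

## II. Problem Formulation

Service starts at a random time $\tau\ge0$, whose law is the prior. We measure time in units of $1/\mu$, so the service rate is $1$. To return to the original units, divide all times and costs by $\mu$.

An arrival process is a probability measure $m$ on $\mathbb R$. We write $F$ for its distribution function and $m(t)$ for its density when it has one. Agents are served in order of arrival, so an agent who arrives at $t$ is served at
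$$
D(t)=F(t)+\max\Big\{\tau,\ \sup_{x\le t}\big(x-F(x-)\big)\Big\}.\tag{1}
$$
Her wait is $W(t)=D(t)-t\ge0$. The server's cumulative idle time is $Y(t)=D(t)-F(t)-\tau$. It is nonnegative, nondecreasing and $1$-Lipschitz.

The queue length is $D(t)-\max\{t,\tau\}$. Until the server first idles, this equals the expression $F(t)-(t-\tau)^+$ of [1]. When $m\le1$, it equals the positive part of that expression, as in [1, Lemma 1].

Fix $c\in(0,1)$. The cost of arriving at $t$ is
$$
cW(t)+(1-c)(D(t)-\tau)=D(t)-\tau-c(t-\tau).
$$
We write $\langle\cdot\rangle$ for the average over $t$ with respect to $m$. The social cost is
$$
s(\tau,m)=c\langle W\rangle+(1-c)\langle D-\tau\rangle .
$$

Under full information, agents arrive at rate $c$ on $(\tau+1-1/c,\tau+1)$ and the social cost is $1-c$. At the social optimum, they arrive at rate $1$ on $(\tau,\tau+1)$ and the social cost is $(1-c)/2$ [1], [6].

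A signaling strategy $\pi$ draws $m$ from a law that depends on $\tau$. A typical agent sees only her own recommendation $T$, whose law given $(\tau,m)$ is $m$. She may then arrive at any time. The planner minimizes $\bar s(\pi)=\mathbb E\,s(\tau,m)$.

We say that $\pi$ has *window* $L\in(0,\infty]$ if $m$ is almost surely supported in an interval of length $L$. The interval may be random.

The following restrictions are used in various parts of [1].

**Assumptions:**

- (a) The arrival rate never exceeds the service rate.
- (b) Arrivals lie in an interval whose endpoints are increasing functions of $\tau$.
- (c) Between the first and last arrivals, the arrival rate equals the service rate whenever the queue is empty.
- (d) The arrival rate is piecewise continuous.

Our lower bounds use none of them.

## III. Obedience Condition

**Definition 1.** A strategy is *obedient* if, for almost every recommendation $t$ and every $t'\in\mathbb R$,
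$$
\mathbb E\,[D(t')-D(t)\mid T=t]\ge c\,(t'-t).\tag{2}
$$

This says that arriving at $t'$ is no cheaper in expectation than arriving at $t$. We write $\mathrm{OPT}_L(\tau)$ for the infimum of $\bar s(\pi)$ over obedient strategies with window $L$. It depends only on the law of $\tau$.

Our lower bounds use only that no agent wants to arrive slightly earlier.

**Lemma 1.** *Under an obedient strategy, $m$ is almost surely absolutely continuous. The slope $\sigma=D'$ satisfies*
$$
\mathbb E\langle\varphi\cdot(\sigma-c)\rangle\le0\tag{3}
$$
*for every bounded measurable function $\varphi\ge0$ of the arrival time. In particular, $\mathbb E\langle\sigma\rangle\le c$.*

For the constructions we must rule out all deviations. A first-order test is proposed in [1, Lemma 2]. It rests on convexity of the expected cost, which can fail when the arrival rate drops before the queue clears. We therefore work with arrival processes for which convexity can be checked directly.

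**Definition 2.** A *profile* is a probability density $p\le1$ with bounded support that is nondecreasing on $(-\infty,1)$ and zero on $[1,\infty)$. Its *imbalance* is $h_p=p\,(p-c)$. The planner *uses* $p$ if she chooses $m(t)=p(t-\tau)$.

**Lemma 2.** *Using a profile $p$ has social cost $(1-c)/2+c\,w_p$, where $w_p=\frac12-\int u\,p(u)\,du$. A strategy that always uses a possibly random profile is obedient if*
$$
\mathbb E\,h_p(t-\tau)=0\quad\text{for almost every }t.\tag{4}
$$

The *flat* profile of length $\lambda\ge1$ is $\lambda^{-1}\mathbf 1_{(1-\lambda,1)}$, and it has $w_p=(\lambda-1)/2$. Full information uses the flat profile of length $1/c$, whose imbalance is zero.

## IV. A Lower Bound for All Priors

Lemma 1 gives the planner a budget for $\langle\sigma\rangle$. The window gives her a budget for $\langle1/\sigma\rangle$. We attach prices $\kappa$ and $\nu$ to these budgets, with $0\le\nu<\kappa$, and define
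$$
\omega(x)=\min\{x,\kappa-\nu\},\qquad \rho(x)=\sqrt{\frac{\nu+\omega(x)}{\kappa}},\qquad
\Phi(\kappa,\nu)=\int_0^1(2\kappa\rho-\omega)\,dx .
$$
Inside an integral with respect to $m$, the functions $\omega$ and $\rho$ are evaluated at $F(t)$. We use the convention $0\cdot\infty=0$.

**Lemma 3.** *Let $m$ be absolutely continuous. Put*
$$
\widehat W(t)=\int_t^\infty(1/\sigma-1)\,dm,\qquad R=W-\widehat W\,\mathbf 1\{F<\kappa-\nu\}.
$$
*Then $R\ge0$ and*
$$
s(\tau,m)+c\kappa\langle\sigma\rangle+c\nu\langle1/\sigma\rangle=\frac{1-c}{2}+c\,\Phi(\kappa,\nu)+\Delta,\tag{5}
$$
*where*
$$
\Delta=(1-c)\langle Y\rangle+c\langle R\rangle+c\kappa\Big\langle\frac{(\sigma-\rho)^2}{\sigma}\Big\rangle\ge0 .
$$

The remainder $\Delta$ vanishes for a *ramp* that matches the prices. A ramp is a profile whose rate rises linearly on its support and is capped at $1$. To state the resulting bound, let
$$
\ell^*(c)=\begin{cases}4/(3c),&c\le2/3,\\ 4-3c,&c\ge2/3.\end{cases}
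$$
For $1/c\le\ell\le\ell^*(c)$, let
$$
w(\ell)=\begin{cases}\dfrac{\ell-1}{2}-\dfrac{\ell}{6}\sqrt{3(c\ell-1)},&\text{if }3(c\ell-1)\le(\ell-1)^2,\\[3mm]
\dfrac{4(\ell-1)^3}{9(\ell-2+c)}-\dfrac{(\ell-1)^2}{2},&\text{otherwise.}\end{cases}
$$

**Theorem 1 (Lower Bound).** *Fix any prior. No obedient strategy has window $L<1/c$. Every obedient strategy with window $L\in[1/c,\infty]$ satisfies*
$$
\bar s(\pi)\ge S(c,L):=\frac{1-c}{2}+c\,w\big(\min\{L,\ell^*(c)\}\big).
$$
*In particular, every obedient strategy satisfies*
$$
\bar s(\pi)\ge S^*(c):=S(c,\infty)=1-c-\frac{1-\big((3c-2)^+\big)^3}{18}.\tag{6}
$$

Since $S(c,1/c)=1-c$, a window of length $1/c$ allows no gain over full information. This consequence of Theorems 3 and 4 of [1] therefore holds for all $c$, without assumptions (a)–(d).

## V. Strategies That Approach the Bound

The planner cannot use the optimal ramp in every state. An agent with one of the earliest possible recommendations would know that arrivals are still slow, and she would come later. We cancel this incentive exactly by occasionally using a fast flat profile where the prior density rises. A slow flat profile cancels the opposite incentive where the density falls.

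**Theorem 2 (Sharpness).** *Suppose that the prior has a density $f$ with total variation $V<\infty$ on $\mathbb R$. For every $L\in[1/c,\infty]$ there is an obedient strategy with window $\min\{L,\ell^*(c)\}$ that satisfies (a)–(d) and*
$$
\bar s(\pi)\le S(c,L)+\frac{2V}{c}.
$$
*Consequently, the infimum of $\mathrm{OPT}_L(\tau)$ over all priors equals $S(c,L)$.*

The exponential prior with rate $\lambda$ has $V=2\lambda$. The uniform prior on an interval of length $b$ has $V=2/b$. Both families therefore approach the bound.

Theorems 1 and 2 show how the best saving over priors depends on the window. For $L=(1+\delta)/c$ and small $\delta>0$, it is
$$
1-c-S(c,L)=(1+\delta)\sqrt{\delta/12}-\delta/2 .
$$
The saving thus grows like the square root of the extra length. It stops growing at $\ell^*(c)$, which is at most one third longer than the full information window.

## VI. The Role of Fisher Information

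We now stretch a fixed prior by taking $\tau=Z/\varepsilon$ with $\varepsilon\to0$. The Fisher information of $Z$ is
$$
\mathcal I(Z)=\sup_{\psi\in C_c^\infty(\mathbb R)}\mathbb E\big[2\psi'(Z)-\psi(Z)^2\big].\tag{7}
$$
It is finite if and only if $Z$ has a density $g$ that is absolutely continuous on $\mathbb R$ with $\int g'^2/g<\infty$. In that case it equals this integral [12, Section 4.4]. Define
$$
K(c)=\begin{cases}\dfrac{4}{729c^2},&c\le2/3,\\[2mm] \dfrac38\,c\,(1-c)^2\big(1-3(1-c)^2\big)^2,&c\ge2/3.\end{cases}
$$

**Theorem 3 (Second-Order Term).** *For every random variable $Z\ge0$,*
$$
\liminf_{\varepsilon\to0}\frac{\mathrm{OPT}_\infty(Z/\varepsilon)-S^*(c)}{\varepsilon^2}\ge K(c)\,\mathcal I(Z).\tag{8}
$$
*Suppose also that $Z$ has a density $g$ that is positive and $C^3$ on $(0,\infty)$, and that for some constant $C$,*
$$
|(\log g)^{(j)}(z)|\le C(1+z^{-j}),\qquad z>0,\quad j=1,2,3.\tag{9}
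$$
*Then the ratio in (8) converges to $K(c)\,\mathcal I(Z)$, which may be infinite.*

For example, a gamma prior with shape $k>2$ and rate $\lambda\to0$ has optimal cost
$$
S^*(c)+\frac{K(c)}{k-2}\,\lambda^2+o(\lambda^2).
$$
The strategy in the proof uses a steeper ramp where the prior density is rising and a flatter one where it is falling. To first order, the adjustment is proportional to $f'/f$. Its expected cost is quadratic, which is why the Fisher information appears.

## VII. Numerical Examples

The table evaluates the formulas above for $\mu=1$.

| $c$ | Full information | $S^*(c)$ | Social optimum | Best saving over priors | $\ell^*(c)$ |
|---|---|---|---|---|---|
| 0.25 | 0.75 | 0.6944 | 0.375 | 7.4% | 5.333 |
| 0.5 | 0.5 | 0.4444 | 0.25 | 11.1% | 2.667 |
| 0.8 | 0.2 | 0.148 | 0.1 | 26.0% | 1.6 |
| 0.9 | 0.1 | 0.0635 | 0.05 | 36.5% | 1.3 |

The longer window in the experiments of [1] is $L=1/c+3/8$ in our units. For $c=0.5$, the best saving over priors with this window is $7/128$, which is $63/64$ of the unrestricted value. For $c=0.8$, this window already exceeds $\ell^*(c)$.

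## VIII. Conclusion

We determined the largest saving, over all priors, that advance private recommendations can achieve in the service scheduling game, for every window length. Linear ramps approach this saving when the prior is spread out. For stretched priors that satisfy (9) and have finite Fisher information, we also identified the leading term of the remaining gap when the window is unrestricted. We have not shown that (9) can be dropped.

## Appendix

### A. Proof of Lemma 1

Take $t'=t-\delta$ in (2), multiply by $\varphi(t)$ and average. This gives
$$
\mathbb E\Big\langle\varphi(t)\,\frac{D(t)-D(t-\delta)}{\delta}\Big\rangle\le c\,\mathbb E\langle\varphi\rangle,\qquad\delta>0.\tag{10}
$$
Let $m_\delta(t)=(F(t)-F(t-\delta))/\delta$. Since $Y$ is nondecreasing, (10) with $\varphi=1$ gives $\mathbb E\langle m_\delta\rangle\le c$. Also,
$$
\int m_\delta^2\,dt=\delta^{-2}\iint(\delta-|x-y|)^+\,m(dx)\,m(dy)\le2\langle m_\delta\rangle .
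$$
By Fatou's lemma, $\liminf_n\|m_{1/n}\|_2<\infty$ almost surely. The measures $m_{1/n}(t)\,dt$ converge weakly to $m$, so $m$ has a density in $L^2$.

It follows that $D=\tau+F+Y$ is locally absolutely continuous. The nonnegative difference quotients in (10) then converge to $\sigma$ at $m$-almost every point. A second application of Fatou's lemma gives (3). ∎

### B. Proof of Lemma 2

Since $m\le1$, the function $t-F(t)$ is nondecreasing, and it equals $\tau$ at $t=\tau+1$. By (1), $D=\tau+F$ up to time $\tau+1$, and $D(t)=t$ afterwards. The cost formula follows from $\langle F\rangle=1/2$.

The slope of $D$ is $p(t-\tau)$ before $\tau+1$ and $1$ afterwards. So $D$ is convex, and $m(t)$ is a subgradient at every $t<\tau+1$. Since $m(t)=0$ at all other $t$, we have for all $t,t'$
$$
m(t)\big[D(t')-D(t)-c(t'-t)\big]\ge h_p(t-\tau)\,(t'-t).
$$
The posterior given $T=t$ is the law of $(\tau,m)$ reweighted by $m(t)$. Taking expectations and using (4) gives (2). ∎

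### C. Proof of Lemma 3

Since $Y$ is nondecreasing, $\sigma\ge m$ almost everywhere. There are two regimes.

- On the open set $\{W>0\}$, the quantity $t-F(t)$ is strictly below the maximum in (1). There $Y$ is locally constant, and $\sigma=m$ almost everywhere.
- On $\{W=0\}$, the function $W$ is at its minimum, so $\sigma=1$ almost everywhere.

Hence, almost everywhere, $1-\sigma=(1/\sigma-1)m$ where $m>0$, and $1-\sigma\ge0$ where $m=0$.

The function $W$ vanishes at arbitrarily large times, because otherwise $W'=m-1$ would eventually make it negative. Since $1-\sigma\ge-m$, we may integrate up to these times and pass to the limit. This gives
$$
W(t)=\int_t^\infty(1-\sigma)\,dx\ge\widehat W(t).
$$
Together with $W\ge0$, this proves $R\ge0$.

Under $m$, the variable $F(t)$ is uniform on $[0,1]$. Fubini's theorem applies because $1/\sigma-1\ge-1$, and it gives
$$
\langle W\rangle=\langle R\rangle+\big\langle\widehat W\,\mathbf 1\{F<\kappa-\nu\}\big\rangle=\langle R\rangle+\langle\omega\,(1/\sigma-1)\rangle .
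$$
From $\omega+\nu=\kappa\rho^2$ we get
$$
\omega\Big(\frac1\sigma-1\Big)+\kappa\sigma+\frac\nu\sigma=2\kappa\rho-\omega+\kappa\frac{(\sigma-\rho)^2}{\sigma}.
$$
Finally, $s=c\langle W\rangle+(1-c)(\frac12+\langle Y\rangle)$. These three identities give (5). ∎

### D. Proof of Theorem 1

Let $\pi$ be obedient with window $L$. By Lemma 1, $m$ has a density almost surely. Since $\sigma\ge m$,
$$
\langle1/\sigma\rangle\le|\{m>0\}|\le L.\tag{11}
$$
Thus $\langle\sigma\rangle\ge1/L$ by the Cauchy–Schwarz inequality, and Lemma 1 forces $L\ge1/c$.

The bound for $L=1/c$ follows from the bounds for larger $L$ by continuity. So let $L>1/c$ and $\ell=\min\{L,\ell^*(c)\}$. Note that $c\ell\le4/3$, because $3c(4-3c)\le4$.

*Step 1: the optimal ramp.* We construct a ramp $r$ on $(1-\ell,1)$ with
$$
\int r=1,\qquad\int r^2=c,\qquad w_r=w(\ell).\tag{12}
$$
Write $y=u-1+\ell\in(0,\ell)$, so that $w_r=\int(\ell-y)r\,dy-\frac12$. The two cases in the definition of $w$ are separated by the sign of
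$$
(\ell-1)^2-3(c\ell-1)=(\ell-2)^2+(2-3c)\ell.\tag{13}
$$

Suppose that (13) is nonnegative. Put $z=\sqrt{3(c\ell-1)}$ and
$$
r=\frac{1+z(2y/\ell-1)}{\ell}.
$$
Since $0<z\le\min\{1,\ell-1\}$, we have $0\le r\le1$. Integration gives $\int r=1$, $\int r^2=(1+z^2/3)/\ell=c$ and $w_r=(\ell-1)/2-z\ell/6$.

Suppose that (13) is negative. Then $c>2/3$, so $\ell\le4-3c$. Put
$$
r=1-b\,(1-y/y_0)^+,\qquad b=\frac{3(\ell-2+c)}{2(\ell-1)},\qquad y_0=\frac{4(\ell-1)^2}{3(\ell-2+c)}.
$$
Here $b>0$ because $\ell>1/c>2-c$, and $b\le1$ because $\ell\le4-3c$. The sign of (13) gives $y_0<\ell$. On the window,
$$
\int(1-r)=\frac{by_0}{2}=\ell-1,\qquad\int(1-r)^2=\frac{b^2y_0}{3}=\ell-2+c .
$$
These give the first two identities in (12). The third follows from $w_r=\ell^2/2-(\ell-1)(\ell-y_0/3)-\frac12$.

When $\ell=\ell^*(c)$, the ramp starts at rate zero. Indeed, for $c\le2/3$ the first case holds with $z=1$, and $w(\ell)=4/(9c)-\frac12$. For $c>2/3$, expression (13) equals $6(2-3c)(1-c)<0$. The second case then holds with $b=1$, and $w(\ell)=\frac32(1-c)^2$. These two values give the formula for $S^*(c)$ in (6).

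*Step 2: comparison with the ramp.* Let $a\in[0,1)$ be the initial rate of $r$ and $k>0$ its slope. Choose $\kappa=1/(2k)$ and $\nu=\kappa a^2$.

When $r$ is used, $F=\kappa m^2-\nu$ on the rising part. So $\sigma=m=\rho(F)$ throughout the window. There we also have $Y=0$ and $W=\widehat W=\int_t^{\tau+1}(1-m)$, which vanishes once $F\ge\kappa-\nu$. Hence $\Delta=0$ for the ramp. Since it has $\langle\sigma\rangle=c$ and $\langle1/\sigma\rangle=\ell$, identity (5) reads
$$
S(c,L)+c^2\kappa+c\nu\ell=\frac{1-c}{2}+c\,\Phi(\kappa,\nu).
$$
Now apply (5) to the arrival process drawn by $\pi$, use (11), and take expectations. We obtain
$$
\bar s(\pi)\ge S(c,L)+c\kappa\big(c-\mathbb E\langle\sigma\rangle\big)-c\nu(L-\ell).
$$
The middle term is nonnegative by Lemma 1. The last term is zero, because either $\ell=L$, or $\ell=\ell^*(c)$ and $\nu=0$. ∎

### E. Proof of Theorem 2

For $L=1/c$, use full information. Otherwise let $\ell$ and $r$ be as in (12).

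The imbalance $h_r$ is first nonpositive and then nonnegative, and its integral is zero. So $H(u)=-\int_{-\infty}^uh_r$ is nonnegative and supported in $[1-\ell,1]$. Put
$$
d=c-\frac1\ell>0,\qquad\Lambda=\Big(\frac1{1-c}+\frac1d\Big)\int H,\qquad\gamma=\frac1{\Lambda+2\ell}.
$$
Let $p_+$ and $p_-$ be the flat profiles of lengths $1$ and $\ell$. Their imbalances are $(1-c)p_+$ and $-d\,p_-$.

*Step 1: exact cancellation.* For a compactly supported Lipschitz function $G\ge0$, define the nonnegative functions
$$
n=G*p_+*p_-,\qquad n_+=\frac{(G')^+*p_-*H}{1-c},\qquad n_-=\frac{(G')^-*p_+*H}{d}.
$$
Since $h_r=-H'$,
$$
n*h_r+n_+*h_{p_+}+n_-*h_{p_-}=\big(-G'+(G')^+-(G')^-\big)*p_+*p_-*H=0.\tag{14}
$$
The kernels $p_+*p_-$, $p_-*H$ and $p_+*H$ are all supported in $\Omega=[2-2\ell,2]$.

*Step 2: fitting under an indicator.* Let $U$ be a union of $k$ disjoint bounded open intervals. Let $U^\circ=\{x:x+\Omega\subset U\}$, and take
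$$
G(x)=1-\exp\big(-\gamma\,\mathrm{dist}(x,\mathbb R\setminus U^\circ)\big).
$$
Then $n$ and $n_\pm$ vanish outside $U$.

Fix $\tau$, and let $M$ be the maximum of $1-G$ on $\tau-\Omega$. Since $|G'|\le\gamma(1-G)$, we have $n_+(\tau)+n_-(\tau)\le\gamma\Lambda M$. Since $\log(1-G)$ is $\gamma$-Lipschitz,
$$
1-n(\tau)\ge e^{-2\gamma\ell}M\ge(1-2\gamma\ell)M=\gamma\Lambda M .
$$
Therefore
$$
n+n_++n_-\le\mathbf 1_U.\tag{15}
$$
Each component of $U$ loses length at most $2\ell$ in passing to $U^\circ$. The integral of $1-G$ over what remains of it is at most $2/\gamma$. Thus
$$
\int n=\int G\ge|U|-2k(3\ell+\Lambda).\tag{16}
$$

*Step 3: the strategy.* Take the lower semicontinuous version of $f$. By the coarea formula, for almost every $y>0$ the set $\{f>y\}$ is a union of finitely many bounded open intervals. Their number $k(y)$ satisfies $\int_0^\infty2k(y)\,dy\le V$.

Apply Step 2 to each of these sets and integrate over $y$. The integrands are measurable, since $G$ is continuous in $x$ and monotone in $y$. We obtain nonnegative functions $\bar n,\bar n_+,\bar n_-$ for which the left side of (14) vanishes. By (15) and (16),
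$$
\bar n+\bar n_++\bar n_-\le f,\qquad\int\bar n\ge1-V(3\ell+\Lambda).
$$

Given $\tau$, the planner uses $r$, $p_+$ and $p_-$ with probabilities $\bar n/f$, $\bar n_+/f$ and $\bar n_-/f$. Otherwise she uses the full information profile. Condition (4) holds, so the strategy is obedient. All arrivals lie in $[\tau+1-\ell,\tau+1]$, which gives (b). Each of the four profiles satisfies (a), (c) and (d).

*Step 4: the cost.* The ramp costs $S(c,L)$. Each of the three flat profiles costs at most $S(c,L)+\delta$, where
$$
\delta=c\Big(\frac{\ell-1}2-w_r\Big)=c\int_{1-\ell}^1\Big(u-1+\frac\ell2\Big)\Big(r-\frac1\ell\Big)du\le c\sqrt{\frac{\ell^3d}{12}}\le\frac29 .
$$
Here we used the Cauchy–Schwarz inequality and $c\ell\le4/3$. Moreover,
$$
\max H=\int r(r-c)^+=\frac12\int r|r-c|\le\min\Big\{1-c,\ \frac c2\sqrt{\ell d}\Big\}.
$$
The second bound uses $\int r^2=c$ and $\int_{1-\ell}^1(r-c)^2=c\ell d$. Since $\int H\le\ell\max H$,
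$$
\delta(3\ell+\Lambda)\le4\ell\delta+\frac{c^2\ell^3}{4\sqrt3}\le\frac{8\ell}9+\frac\ell3<\frac2c .
$$
Hence $\bar s(\pi)\le S(c,L)+2V/c$. Priors with arbitrarily small $V$ exist, so the last assertion follows from Theorem 1. ∎

### F. Proof of Theorem 3: Lower Bound

Set $\nu=0$ and write $\Phi(\kappa)=\Phi(\kappa,0)$. Integration gives
$$
\Phi(\kappa)=\tfrac43\sqrt\kappa-\tfrac12\quad(\kappa\ge1),\qquad\Phi(\kappa)=\kappa-\tfrac16\kappa^2\quad(\kappa\le1).
$$
This function is $C^2$. Let $r$ be the ramp of Appendix D with $\ell=\ell^*(c)$, and let $\kappa^*=\kappa^*(c)$ be its price. Put $Q=-\Phi''(\kappa^*)$ and $J=\int u\,h_r(u)\,du$. Direct computation gives the following values.

| | $\kappa^*(c)$ | $Q$ | $J$ |
|---|---|---|---|
| $c\le2/3$ | $4/(9c^2)$ | $9c^3/8$ | $1/9$ |
| $c\ge2/3$ | $3(1-c)$ | $1/3$ | $(1-c)(1-3(1-c)^2)/2$ |

In both cases,
$$
\Phi'(\kappa^*)=c,\qquad S^*(c)=\frac{1-c}2+c\big(\Phi(\kappa^*)-c\kappa^*\big),\qquad K(c)=\frac{cJ^2}{2Q}.\tag{17}
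$$

*Step 1: a small remainder forces closeness to a ramp.* Let $\kappa\in[\kappa^*/2,2\kappa^*]$. Write $u=t-\tau$ and $d=(\sigma-\rho)^2/\sigma$. The numbers $|\sigma-\rho|$ and $\rho|\sigma-\rho|/\sigma$ differ by $d$, and their product is $\rho d\le d$. Hence
$$
\max\{|\sigma-\rho|,\ \rho|\sigma-\rho|/\sigma\}\le d+\sqrt d.\tag{18}
$$
The ramp with prices $(\kappa,0)$ has the bounded quantile function
$$
u_\kappa(x)=x-\int_x^1(1/\rho-1)\,dy .
$$
The integral vanishes for $x\ge\kappa$. For any absolutely continuous $m$, we have $u=F+Y-R-\widehat W\,\mathbf 1\{F<\kappa\}$. Therefore
$$
|u-u_\kappa(F)|\le Y+R+\mathbf 1\{F<\kappa\}\int_t^\infty|1/\sigma-1/\rho|\,dm .
$$
By Tonelli's theorem and $\omega=\kappa\rho^2$, the average of the last term is $\kappa\langle\rho|\sigma-\rho|/\sigma\rangle$. So (18) gives
$$
\langle|u-u_\kappa(F)|\rangle\le C(\Delta+\sqrt\Delta),\tag{19}
$$
with $C$ depending only on $c$.

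*Step 2: a slowly varying price.* Fix $\psi\in C_c^\infty(\mathbb R)$ and put $\varphi(t)=\kappa^*+\varepsilon\psi(\varepsilon t)$. For small $\varepsilon$, its values lie in $[\kappa^*/2,2\kappa^*]$. In this step, constants and error terms depend only on $c$ and $\psi$.

Let $\pi$ be obedient with finite cost. By (3),
$$
\bar s(\pi)\ge\mathbb E\big[s+c\langle\varphi\cdot(\sigma-c)\rangle\big].
$$
Fix a realization $(\tau,m)$. Apply Lemma 3 with $\kappa=\varphi(\tau)=\kappa^*+\varepsilon\psi(Z)$. The remainder $\Delta$ is finite almost surely. Put $\eta(u)=\varphi(\tau+u)-\kappa$. By (5), (17) and Taylor's theorem,
$$
s+c\langle\varphi\cdot(\sigma-c)\rangle=S^*(c)-\frac{cQ}2\varepsilon^2\psi(Z)^2+\Delta+c\langle\eta(u)(\sigma-c)\rangle+o(\varepsilon^2).\tag{20}
$$
We have $|\eta|\le C\varepsilon$, $|\eta'|\le C\varepsilon^2$ and $\eta(0)=0$. Split
$$
\langle\eta(u)(\sigma-c)\rangle=\langle\eta(u)(\sigma-\rho)\rangle+\big\langle[\eta(u)-\eta(u_\kappa(F))](\rho-c)\big\rangle+\int_0^1\eta(u_\kappa)(\rho-c)\,dx .
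$$

For the first term, (18) gives, for small $\varepsilon$,
$$
|\eta||\sigma-\rho|\le\Big(|\eta|+\frac\kappa4\Big)d+\frac{\eta^2}\kappa\le\frac\kappa2d+C\varepsilon^3|u| .
$$
By (19), $c$ times the first term is therefore at least $-\Delta/2-C\varepsilon^3(1+\Delta+\sqrt\Delta)$.

The second term is at least $-C\varepsilon^2(\Delta+\sqrt\Delta)$, again by (19).

In the third term, $\eta(u_\kappa)=\varepsilon^2\psi'(Z)u_\kappa+O(\varepsilon^3)$. The integral $\int_0^1u_\kappa(\rho-c)\,dx$ is continuous in $\kappa$ and equals $J$ at $\kappa^*$. So the third term is $\varepsilon^2J\psi'(Z)+o(\varepsilon^2)$.

For small $\varepsilon$ and all $\Delta\ge0$, we have $\Delta/2-C\varepsilon^2(\Delta+\sqrt\Delta)\ge-C^2\varepsilon^4$. Substituting in (20) and taking expectations gives
$$
\bar s(\pi)\ge S^*(c)+c\varepsilon^2\,\mathbb E\Big[J\psi'(Z)-\frac Q2\psi(Z)^2\Big]-o(\varepsilon^2),
$$
uniformly in $\pi$. Replace $\psi$ by $(J/Q)\psi$, let $\varepsilon\to0$, and take the supremum in (7). This proves (8). ∎

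### G. Proof of Theorem 3: Upper Bound

We first show that a small imbalance can be cancelled exactly by a small mass of flat profiles.

**Lemma 4.** *Fix an integer $N$ with $1/N<c<N/(N+1)$, and let $e$ be locally Lipschitz on $\mathbb R$. There is a nonnegative measure on pairs $(\tau,p)$, with $p$ flat of length at most $N+1$, under which $h_p(t-\tau)$ integrates to $-e(t)$ for almost every $t$. Its $\tau$-marginal has density at most*
$$
C\sup_{|t-\tau|\le N+2}\big(|e(t)|+|e'(t)|\big).
$$
*Here $C$ depends only on $c$ and $N$, and $e'$ is set to zero where it does not exist.*

*Proof.* Let $\chi_\lambda=\mathbf 1_{(-\lambda,0)}$. Since $(e'*\chi_\lambda)(t)=e(t+\lambda)-e(t)$,
$$
-e=e*\chi_N-e*\chi_{N+1}+\int_N^{N+1}e'*\chi_\lambda\,d\lambda.\tag{21}
$$
This expresses $-e$ as a signed mixture of translates of $\chi_\lambda$ with $\lambda\in[N,N+1]$.

The flat profile of length $\lambda$ has rate below $c$. So $-\chi_\lambda$ is a positive multiple of a translate of its imbalance. The flat profile of length $\lambda/N$ has rate above $c$. So $\chi_\lambda$ is, almost everywhere, a positive combination of $N$ adjacent translates of its imbalance. In both cases the coefficients are uniformly bounded and the shifts are at most $N+2$. In (21), use the first representation for the negative weights and the second for the positive weights. ∎

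By (8), we may assume $\mathcal I(Z)<\infty$. Then $g$ is continuous on $\mathbb R$ with $g(0)=0$. Hardy's inequality states that $\int_0^\infty y^2/z^2\,dz\le4\int_0^\infty y'^2\,dz$ when $y(0)=0$. With $y=\sqrt g$, it gives $\mathbb EZ^{-2}\le\mathcal I(Z)$.

Put $\zeta(t)=\varepsilon+1/t$, so that $\zeta(\tau)=\varepsilon(1+1/Z)$. By dominated convergence,
$$
\mathbb E\min\{1,\zeta(\tau)^3\}=o(\varepsilon^2).\tag{22}
$$

*Step 1: a family of ramps.* For $|\theta|$ at most a small constant $\theta_0$, let $r_\theta$ be the unrestricted optimal ramp for the weight $c+\theta$:
$$
r_\theta(u)=\min\Big\{1,\ \frac{(u-1+\ell^*(c+\theta))^+}{2\kappa^*(c+\theta)}\Big\},\qquad u<1 .
$$
Let $h_\theta=r_\theta(r_\theta-c)$. Then $\int h_\theta=\theta$, and all the $h_\theta$ are supported in a fixed interval $[-B,1]$.

The mean wait of $r_\theta$ is $4/(9x)-\frac12$ or $\frac32(1-x)^2$, according as $x=c+\theta$ is below or above $2/3$. This function of $x$ has a locally Lipschitz second derivative. So the social cost of $r_\theta$ is
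$$
S^*(c)-c\kappa^*\theta+\frac{c\,\theta^2}{2Q}+O(|\theta|^3).\tag{23}
$$

The functions $\ell^*$ and $\kappa^*$ have locally Lipschitz derivatives. Let $\dot h=\partial_\theta h_\theta|_{\theta=0}$, which is bounded and defined at all but finitely many $u$. For $|\theta|,|\vartheta|\le\delta\le\theta_0$,
$$
|h_\theta(u)-h_\vartheta(u)-(\theta-\vartheta)\dot h(u)|\le|\theta-\vartheta|\,\xi_\delta(u),\qquad\int\xi_\delta\le C\delta.\tag{24}
$$
Indeed, we can take $\xi_\delta=O(1)$ within distance $O(\delta)$ of the two points where the linear part of $r_0$ equals $0$ or $1$. Elsewhere on $[-B,1]$ we can take $\xi_\delta=O(\delta)$. In particular, $\int\dot h=1$. Put
$$
J_1=\int u\,\dot h\,du,\qquad J_2=\int u^2h_0\,du,\qquad\beta=JJ_1-J_2/2 .
$$

*Step 2: approximate obedience.* Let $f(t)=\varepsilon g(\varepsilon t)$ be the prior density. For $t>0$ put $\tilde f=f/(1+A\zeta^3)$, where $A>0$ will be chosen in Step 3. Until then, all constants are independent of $A$ and $\varepsilon$.

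We have $|(\zeta^3)^{(j)}|\le Ct^{-j}\zeta^3$. Together with (9), this gives
$$
|(\log\tilde f)^{(j)}|\le C\zeta^j,\qquad j=1,2,3.
$$
Define
$$
a=\tilde f'/\tilde f,\qquad b=\tilde f''/\tilde f,\qquad\theta=Ja+\beta b .
$$
Choose a constant $\tau_0\ge B+N+3$ so large that $|\theta|\le C\zeta\le\theta_0$ on $[\tau_0,\infty)$ whenever $\varepsilon\le1/\tau_0$.

For $\tau\ge\tau_0$, the planner uses $r_{\theta(\tau)}$ with probability $\tilde f(\tau)/f(\tau)$. These ramps contribute
$$
e(t)=\int_{\tau_0}^\infty\tilde f(\tau)\,h_{\theta(\tau)}(t-\tau)\,d\tau
$$
to the left side of (4). We claim that $e$ is locally Lipschitz, vanishes for $t\le\tau_0-B$, and satisfies
$$
|e|+|e'|\le C\zeta^3\tilde f\qquad\text{for }t\ge\tau_0-B.\tag{25}
$$

The functions $h_\theta$ are uniformly bounded, and uniformly Lipschitz in $u$ apart from one jump at $u=1$. So $e$ is locally Lipschitz, with $|e|+|e'|\le C\tilde f$. It vanishes for $t\le\tau_0-B$ by the choice of $B$. This proves (25) for $t\le\tau_0+1$, where $\zeta$ is bounded below.

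Now let $t>\tau_0+1$, and evaluate $a$, $b$, $a'=b-a^2$ and $\zeta$ at $t$. We have
$$
\frac{e(t)}{\tilde f(t)}=\int_{-B}^1\frac{\tilde f(t-u)}{\tilde f(t)}\,h_{\theta(t-u)}(u)\,du.\tag{26}
$$
Uniformly for $u\in[-B,1]$,
$$
\frac{\tilde f(t-u)}{\tilde f(t)}=1-au+\frac{bu^2}2+O(\zeta^3),\qquad\theta'(t-u)=Ja'+O(\zeta^3).
$$
By (24), $h_{\theta(t-u)}(u)=h_{\theta(t)}(u)-Ja'u\,\dot h(u)$ up to an error $O(\zeta^3)$ in $L^1(du)$. Also by (24),
$$
\int u\,h_{\theta(t)}=J+JJ_1a+O(\zeta^2),\qquad\int u^2h_{\theta(t)}=J_2+O(\zeta).
$$
Substituting in (26) gives
$$
e/\tilde f=\theta-a(J+JJ_1a)+\tfrac12bJ_2-JJ_1(b-a^2)+O(\zeta^3)=\theta-Ja-\beta b+O(\zeta^3)=O(\zeta^3).
$$

Next take difference quotients in (26). The $t$-derivative of the first factor is $-a'u+O(\zeta^3)$, which contributes $-Ja'+O(\zeta^3)$. By (24), the second factor contributes $Ja'\int\dot h+O(\zeta^3)$. Since $\int\dot h=1$, the leading terms cancel, and $(e/\tilde f)'=O(\zeta^3)$ wherever it exists. This proves (25).

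*Step 3: exact obedience.* Apply Lemma 4 to $e$. The added flat profiles have $\tau\ge\tau_0-B-N-2\ge1$. On $[1,\infty)$, the functions $\zeta$ and $\tilde f$ change by bounded factors over bounded distances. By (25), the added density is therefore at most $C_1\zeta^3\tilde f$, with $C_1$ independent of $A$ and $\varepsilon$.

Choose $A=C_1$. The ramps and the added profiles then have total density at most $(1+A\zeta^3)\tilde f=f$. With the remaining probability, the planner uses the full information profile. Condition (4) holds, so the strategy is obedient.

*Step 4: the cost.* The probability of not using a ramp is at most $C\,\mathbb E\min\{1,\zeta(\tau)^3\}$, which is $o(\varepsilon^2)$ by (22). The flat profiles have bounded cost. It remains to integrate (23) against $\tilde f$ over $[\tau_0,\infty)$.

The cubic term contributes $o(\varepsilon^2)$ by (22). For the linear term,
$$
\int_{\tau_0}^\infty\tilde f\theta=-J\tilde f(\tau_0)-\beta\tilde f'(\tau_0)=O\big(\mathbb P(\tau\le\tau_0)\big)=o(\varepsilon^2).
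$$
For the quadratic term, fix $z>0$ and let $\varepsilon\to0$. Then $\theta(z/\varepsilon)/\varepsilon\to Jg'(z)/g(z)$ and $(\tilde f/f)(z/\varepsilon)\to1$. For $z\ge\varepsilon\tau_0$ we have $|\theta(z/\varepsilon)|/\varepsilon\le C(1+1/z)$, which is square integrable under $g$. Hence
$$
\int_{\tau_0}^\infty\tilde f\theta^2=\varepsilon^2J^2\,\mathcal I(Z)+o(\varepsilon^2).
$$
By (17) and (23), $\bar s(\pi)=S^*(c)+K(c)\,\mathcal I(Z)\,\varepsilon^2+o(\varepsilon^2)$. Together with (8), this proves the theorem. ∎
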